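# Small Cells Networks with Inter-Cell Mobility in Heavy Traffic: Gaussian Approximation and the Airy Law on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary occupancy of a network of identical Processor-Sharing cells as the load $\rho$ tends to 1, without reducing the network to a single cell. Users belong to static or mobile classes, at least one being mobile. Flow volumes and sojourn times are of phase type, and handover routing is symmetric. For every such network whose size is at most polynomial in $1/(1-\rho)$, we couple the occupancies of all cells and classes with one explicit truncated Gaussian field. The error is negligible at the scale of this field whenever that scale is at least a power of $1/(1-\rho)$. For rings of arbitrary size, we deduce the limit law of the occupancy and an asymptotically exact throughput formula. The law is exponential on short rings and has a squared Airy density on long rings, with an explicit transition at sizes of order $(1-\rho)^{-2/3}$. On long rings, throughput is insensitive in the limit to the sojourn time distribution, but increases with the variability of the mobile flow volumes.

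## I. Introduction

A user who carries a data transfer from one cell to the next couples the queues of these cells, and the product form of the static network is lost. Olivier and Simonian [1] avoided this difficulty with a *representative cell*, fed by a Poisson handover flow equal to its own outflow, which they tested against simulations of a ring of four cells. They found that mobility raises throughput and that the representative cell is optimistic, mostly at high load. In their single-cell experiments, throughput also varied little with the distributions of volumes and sojourn times.

This paper addresses the object that the representative cell stands for: the stationary law of the network itself. We work in heavy traffic and let the number of cells vary with the load. We show that the occupancy is then described by a Gaussian field restricted to positive values, in which mobility appears through a single constant. On a ring, this description yields the limit law and the throughput for every size. Symmetry of the routing is essential to our method, and we do not obtain the limit law of large planar lattices.

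Flow-level gains from mobility were studied in [2], and the stability of finite networks in [3]. Two heavy-traffic predictions are available. For a *fixed* network with one class of exponential flows, Borst and Simatos [4] proved that the occupancy has order $1/(1-\rho)$ and an exponential limit. For the *representative cell*, Simatos and Simonian [5] proved that it has order at most $\log(1/(1-\rho))$, and sharper asymptotics are derived in [6] under an assumed expansion. Heavy traffic with a growing number of nodes is treated in [7] for Jackson networks in a mean-field regime. Our limit objects come from the theory of interfaces above a wall. They are the reflected heat equation [8], [9] and the Ferrari–Spohn diffusion [10], known to be the limit of area-tilted random walks [11].

To our knowledge, neither the approximation nor the limit laws below were previously available for networks of growing size. The proof follows the classical pattern of state space collapse [12] and strong approximation [13]. Its main new ingredient is a collapse estimate that holds uniformly over the cells, including those that empty, and needs no mixing assumption on the network. Section II defines the network and Section III states the approximation. Section IV treats the ring, and Section V draws the consequences for performance. Proofs are in the Appendix.

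## II. Network with Mobility

The network is a set $\mathcal V$ of $L$ cells. Each cell shares its capacity $C$ equally among the users it contains. Routing is given by a symmetric irreducible stochastic matrix $p$ on $\mathcal V$, and we set $\Delta=p-\mathrm{Id}$.

There are $K$ classes. Fresh class-$k$ users enter each cell as a Poisson process of rate $\lambda_k=\rho\bar\lambda_k$. Their volume divided by $C$ is a phase-type variable $S_k$, called the *requirement*. We normalize $\sum_k\bar\lambda_k\mathbb E S_k=1$ and write
$$\rho_k=\lambda_k\,\mathbb E S_k,\qquad \varepsilon=1-\rho\in(0,1).$$

A static user stays in its cell, and we then set $\theta_k=0$. A mobile user changes cell according to $p$ at the epochs of a stationary renewal process, whose intervals are of phase type with mean $1/\theta_k$. It keeps its residual requirement when it moves, and leaves once fully served. All these ingredients are independent, and at least one class is mobile. The $\bar\lambda_k$ and all distributions stay fixed as $\varepsilon\to0$.

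Let $N_k(x)$ be the number of class-$k$ users in cell $x$, and $N(x)=\sum_kN_k(x)$. The constant that will summarize mobility is
$$\kappa=\frac12\sum_k\theta_k\lambda_k\,\mathbb E(S_k^2).\tag{1}$$

## III. Generic Model

### A. Markovian Modeling

The *type* $i$ of a user consists of its class, its service phase and its sojourn phase. Types that never occur are discarded. The numbers $n(x,i)$ of type-$i$ users in cell $x$ form a Markov chain. Let $d$ be the graph distance of $p$. Below, $c$ and $c'$ denote positive constants that do not depend on $\varepsilon$ or on the network.

**Proposition III.1.** *The chain is positive recurrent. In stationary regime, for every cell $o$ and every $y\ge0$,*
$$\mathbb P\Big(\sup_{0\le t\le1}N(o,t)>y+1\Big)\le c'\varepsilon^{-6}e^{-c\varepsilon^2y}\sum_x e^{-c\varepsilon^2\sqrt{d(o,x)}}.\tag{2}$$

See Appendix B. The sum in (2) is at most $L$. On a ring, it is $O(\varepsilon^{-4})$ whatever $L$.

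### B. Gaussian Approximation

Let $\Gamma$ be the probability on $[0,\infty)^{\mathcal V}$ with density proportional to
$$\exp\Big(-\frac\kappa4\sum_{x,z}p(x,z)(y_x-y_z)^2-\varepsilon\sum_xy_x\Big).\tag{3}$$
To define its scale, put
$$G(h)=\max_x\,(\varepsilon/h-\Delta)^{-1}(x,x).$$
By the spectral theorem, $G(h)/h$ is nonincreasing and at most $1/\varepsilon$, and it tends to $1/\varepsilon$ as $h\to0$. The equation $G(h)=h^2$ thus has a unique solution $h_*\in(0,1/\varepsilon]$.

**Theorem III.2.** *Fix $q\ge1$, $b\in(0,1/3]$ and $A>0$, and put $h=\max(h_*,\varepsilon^{-b})$. For all small enough $\varepsilon$ and every network with $L\le\varepsilon^{-q}$, the stationary state can be coupled with a field $Y$ of law $\Gamma$ so that*
$$\mathbb P\Big(\max_{x,k}\,|N_k(x)-\rho_kY(x)|>\varepsilon^{b/12}h\Big)\le\varepsilon^A.$$
*The threshold on $\varepsilon$ depends only on $q$, $b$, $A$ and the class parameters.*

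The proof, completed in Appendix E, also approximates whole trajectories.

The scale $h_*$ is the right one. By Appendix D, $\max_xY(x)\le\varepsilon^{-\eta}h$ with high probability for every $\eta>0$, while $\mathbb E\,Y(x)^2\ge c\,h_*^2$ on vertex-transitive networks. The theorem is therefore a relative approximation when $h_*\ge\varepsilon^{-b}$. This covers all rings of polynomial size and, since $h_*\ge1/(\varepsilon L)$, all networks with $L\le\varepsilon^{b-1}$. When $h_*$ grows more slowly than every power of $1/\varepsilon$, the theorem only shows that the occupancy does so too.

## IV. Ring Network

Let $\mathcal V=\mathbb Z/L\mathbb Z$ with $L\ge3$ and $p(x,x\pm1)=1/2$, which is the topology simulated in [1]. Define
$$\bar h=(\kappa\varepsilon)^{-1/3},\qquad \ell=\kappa^{1/3}\varepsilon^{-2/3}.$$

Let $\mathsf H=-d^2/dy^2+y$ on $(0,\infty)$, with a Dirichlet condition at 0. Its eigenvalues $a_1<a_2<\cdots$ are the absolute values of the zeros of the Airy function, with $a_1\approx2.338$. Its normalized eigenfunctions are $\varphi_j(y)=\mathrm{Ai}(y-a_j)/|\mathrm{Ai}'(-a_j)|$. Write $\mathsf K_s$ for the kernel of $e^{-s\mathsf H}$.

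**Theorem IV.1.** *Let $\varepsilon\to0$, and let $L=L(\varepsilon)\ge3$ be arbitrary with $L/\ell\to\Lambda\in[0,\infty]$. The following holds in stationary regime.*

*(a) If $\Lambda=0$, the variables $\varepsilon LN_k(x)/\rho_k$ differ from one another by $o(1)$ in probability, uniformly in $x$ and $k$. They converge in law to an exponential variable of mean 1.*

*(b) If $0<\Lambda<\infty$ and $0\le s_1<\dots<s_n<\Lambda$, the variables $N_k(\lfloor\ell s_j\rfloor)/(\rho_k\bar h)$ converge jointly in law to limits that do not depend on $k$. Their density is*
$$\frac{\prod_{j=1}^n\mathsf K_{s_{j+1}-s_j}(y_j,y_{j+1})}{\sum_je^{-\Lambda a_j}},\qquad s_{n+1}=s_1+\Lambda,\quad y_{n+1}=y_1.$$

*(c) If $\Lambda=\infty$, the same holds with density*
$$e^{a_1(s_n-s_1)}\,\varphi_1(y_1)\prod_{j=1}^{n-1}\mathsf K_{s_{j+1}-s_j}(y_j,y_{j+1})\,\varphi_1(y_n).$$
*These are the marginals of the stationary Ferrari–Spohn diffusion. In particular, $N(0)/\bar h$ has limit density $\mathrm{Ai}(y-a_1)^2/\mathrm{Ai}'(-a_1)^2$.*

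As in [1], the throughput $\gamma_k$ is the mean bandwidth of class $k$ in a cell divided by $\mathbb EN_k$. By work conservation and rotation invariance, $\gamma_k=C\rho_k/\mathbb EN_k$. The handover probability is $\mathrm{HO}_k=\lambda_k^{Out}/(\lambda_k+\lambda_k^{Out})$, where $\lambda_k^{Out}$ is the rate of class-$k$ handovers out of a cell. Set
$$\mathcal M(\Lambda)=\frac23\,\frac{\sum_ja_je^{-\Lambda a_j}}{\sum_je^{-\Lambda a_j}}.$$
This function decreases, with $\mathcal M(\Lambda)\sim1/\Lambda$ at 0 and $\mathcal M(\infty)=2a_1/3$.

**Corollary IV.2.** *As $\varepsilon\to0$, uniformly over all ring sizes $L\ge3$,*
$$\mathbb EN_k\sim\rho_k\,\bar h\,\mathcal M(L/\ell),\qquad \gamma_k\sim\frac{C\,(\kappa\varepsilon)^{1/3}}{\mathcal M(L/\ell)}.\tag{4}$$
*For each mobile class, $1-\mathrm{HO}_k\sim\gamma_k/(C\theta_k\mathbb ES_k)$.*

Both results are proved in Appendix F.

## V. Impact of Size, Speed and Distributions

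The statements of this section concern rings in the limit $\rho\to1$.

**Size.** For $L\ll\ell$, formula (4) gives $\gamma_k\sim CL(1-\rho)$, so the cells behave as one pooled server. The gain saturates around $L=\ell$. For $L\gg\ell$,
$$\gamma_k\sim\frac{3C}{2a_1}\big(\kappa(1-\rho)\big)^{1/3},\qquad \frac3{2a_1}\approx0.6415.$$
In every regime, static and mobile users obtain the same throughput to first order.

**Speed.** On a long ring, multiplying all handover rates by 8 doubles the throughput. On a short ring, it has no first-order effect.

**Distributions.** Sojourn times enter (4) only through the handover rates $\theta_k$, and static volumes only through their load. Mobile volumes, however, enter through their second moment. With one mobile class on a long ring, throughput is proportional to $(1+c_v^2)^{1/3}$, where $c_v$ is the coefficient of variation of the volume. A hyperexponential volume with $c_v^2=15$ thus gives twice the throughput of an exponential volume with the same mean. The robustness to the volume distribution observed in [1] does not extend to this regime.

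**Representative cell.** For two classes with a common exponential volume and exponential sojourns, the representative cell has occupancy $O(\log(1/\varepsilon))$ in probability [5]. By Theorem IV.1, the occupancy of any ring has order at least $\varepsilon^{-1/3}$. The optimism noticed in [1] therefore becomes unbounded, however long the ring.

## VI. Conclusion

For identical cells, symmetric routing and phase-type distributions, we have obtained:

- **(i)** an explicit approximation of the joint stationary law, uniform over networks of polynomial size and informative when $h_*$ is at least a power of $1/(1-\rho)$;
- **(ii)** the limit law, throughput and handover probability for rings of all sizes;
- **(iii)** the single constant $\kappa$ through which mobility acts on these limits.

The exponent $b/12$ has not been optimized, and we make no claim about accuracy at moderate load. The limit law of large planar lattices, as well as heterogeneous cells and directed routing, is outside the scope of this paper.

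## VII. Appendix

### A. Conventions and Tools

Except in the proof of Proposition III.1 and in Appendix F, we assume $L\le\varepsilon^{-q}$, and the network starts from a given state with at most $\varepsilon^{-3}$ users per cell.

An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, it fails with probability at most $\varepsilon^A$ for small $\varepsilon$, uniformly in the network and the initial state. We write "$X\prec H$ after time $s$" if, for all $\eta,q'>0$, w.o.p. $|X(x,t)|\le\varepsilon^{-\eta}H$ for all $x$ and all $s\le t\le\varepsilon^{-q'}$. Constants in $\lesssim$ do not depend on $\varepsilon$ or on the network.

We use three published results.

**(T1)** A martingale starting at 0, with jumps at most $j$ and predictable bracket at most $v$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/2(v+jz))$ [14].

**(T2)** For $1<r<\infty$, a symmetric Markov semigroup extends to an analytic contraction semigroup on $L^r$, in a sector depending only on $r$ [15, Ch. III]. Let $D>0$ be fixed and $P_t=e^{tD\Delta}$. Cauchy's formula and $\|\Delta\|\le2$ give
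$$\|\Delta P_t\|_{r\to r}\le c_r/(1+t).\tag{5}$$
The operator norm on $L^\infty$ is at most $L^{1/r}$ times larger. Taking $r$ large, we get
$$\int_0^t\|\Delta P_s\|_{\infty\to\infty}\,ds\prec1.\tag{6}$$

**(T3)** A centered random walk whose steps have a finite exponential moment can be coupled with a Brownian motion of the same variance as follows. For all $n$ and $z$, their distance up to time $n$ exceeds $c'\log n+z$ with probability at most $c'e^{-cz}$ [16].

Estimates at fixed times will be extended to all times by a union bound over a grid, whose mesh is a large power of $\varepsilon$. This is legitimate because, by (8) below, the total transition rate is polynomial in $1/\varepsilon$. Each grid interval then contains $\prec1$ transitions. All requirements are $\prec1$, so the processes considered have jumps $\prec1$. Between jumps, they have polynomially bounded speed or a Brownian modulus of continuity.

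### B. Stability and a First Bound

*Proof of Proposition III.1.* We may assume $y\ge c_0\varepsilon^{-2}$ with $c_0$ large, since (2) is otherwise trivial. For $t\le0$, put
$$g(x,t)=y+\sqrt{d(o,x)+|t|}.$$
Consider an auxiliary network fed by all arrivals since time $-\infty$, with the same requirements and trajectories. In it, each user at $(x,t)$ is served at speed $1/g(x,t)$. Users do not interact, so the occupancy $N^g(x,t)$ is a Poisson variable.

Trajectories are reversible with respect to counting measure. Hence $\mathbb EN^g(x,t)=\sum_k\lambda_k\mathbb E\tau_k$, where
$$\int_0^{\tau_k}\frac{ds}{g(X_s,t-s)}=S_k$$
and $X$ is a class-$k$ trajectory from $x$. Let $J_s$ count its handovers, and write $g=g(x,t)$. For $\tau=\tau_k\wedge n$, we have $\tau\le S_k(g+\sqrt{\tau+J_\tau})$. Handovers have bounded intensity, so $\mathbb EJ_\tau\lesssim\mathbb E\tau$. The Cauchy–Schwarz inequality gives $\mathbb E\tau\le g\,\mathbb ES_k+c'\sqrt{\mathbb E\tau}$. Letting $n\to\infty$,
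$$\mathbb EN^g(x,t)\le\rho g+c'\sqrt g\le(1-\varepsilon/2)g.$$

Thus $N^g(x,t)\le(1-\varepsilon/4)g$, except with probability $e^{-c\varepsilon^2g}$. The number of users entering $x$ during the next $1/g$ time units is Poisson with bounded mean. It exceeds $\varepsilon g/8$ with probability $\lesssim e^{-c\varepsilon g}$. Over a unit time interval, $g$ varies by at most 1, so that
$$N^g(x,\cdot)\le(1-\varepsilon/16)\,g(x,\cdot)\tag{7}$$
throughout the interval, except with probability $\lesssim ge^{-c\varepsilon^2g}$. The sum of these probabilities over all cells and all unit intervals of $(-\infty,0]$ is bounded by the right side of (2).

Suppose (7) holds everywhere, and start the true network empty at any negative time. As long as its users are among those of the auxiliary network, each is served at speed at least $1/g$ and cannot leave later than its copy. The inclusion therefore persists, and $N(o,t)\le y+1$ on $[-1,0]$.

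This bound is uniform in the starting time, so the chain is tight. The empty state is accessible from every state, hence the chain is positive recurrent. Sending the starting time to $-\infty$ gives (2). ∎

The same argument shows that, from an initial state with at most $\varepsilon^{-3}$ users per cell,
$$N\le\varepsilon^{-5}\quad\text{w.o.p., up to any polynomial time.}\tag{8}$$
Indeed, take $g\equiv\varepsilon^{-5}$, for which (7) holds w.o.p., and let the initial users move forever. The number of them visiting a given cell during a unit interval is a sum of independent indicators with mean $\lesssim\varepsilon^{-3}$. It is w.o.p. below $\varepsilon g/16$, and the inclusion argument applies to the remaining users.

### C. Uniform State Space Collapse

**Notation.** Let $\rho\alpha_i$ be the fresh arrival rate of type $i$. Let $\mathsf S=(s_{ij})$ be the subgenerator of service phase changes at unit speed. Put
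$$\omega=\alpha(-\mathsf S)^{-1},\qquad m=(-\mathsf S)^{-1}\mathbf 1.$$
Thus $\rho\omega_i$ is the load of type $i$, and $m_i$ is its mean residual requirement. We have $\sum_i\omega_i=\sum_i\alpha_im_i=1$. Define
$$\beta=\sum_i\omega_im_i=\frac12\sum_k\bar\lambda_k\mathbb E(S_k^2),\qquad \pi_i=\frac{\omega_im_i}\beta.$$

Let $\vartheta_i$ be the handover intensity of type $i$, and $D=\sum_i\pi_i\vartheta_i>0$. Within a class, $\omega$ is a product over the service phase and the stationary sojourn phase. It follows that $\kappa=\rho\beta D$.

Let $\mathcal G$ generate the motion of one user on pairs $(x,i)$, that is, its changes of cell and of sojourn phase. Motion does not alter $m_i$. Hence $\omega$ and $\pi$, each multiplied by counting measure on $\mathcal V$, are both invariant and define the same adjoint Markov generator $\mathcal G^*$. Since $p$ is symmetric, a function $\psi$ of $x$ alone satisfies
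$$\mathcal G\psi=\vartheta_i\Delta\psi,\qquad \mathcal G^*\psi=\vartheta_i^*\Delta\psi,\qquad\text{for some }\vartheta^*\text{ with }\sum_i\pi_i\vartheta_i^*=D.\tag{9}$$

Set $w(x,i)=n(x,i)/\omega_i$ and $f_i=\alpha_i/\omega_i$, and define
$$Q_{ij}=\frac{\omega_j(\alpha_i+s_{ji})}{\omega_i}.$$
The definitions give $Q\mathbf1=0$ and $\pi Q=0$, so $Q$ is a Markov generator with invariant law $\pi$. It is irreducible: reversed service transitions lead from any type to one with $\alpha_i>0$, from which every type is accessible. Since $N=\sum_i\omega_iw_i$, the transition rates of the network give
$$dw=\Big[\mathcal G^*w+\frac{Qw}{N\vee1}+(\mathbf 1_{N=0}-\varepsilon)f\Big]dt+dM,\tag{10}$$
where $M$ is a martingale.

For a vector $v$ indexed by types, write $|v|=\max_i|v_i|$ and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

**Lemma C.1.** *Let $\varepsilon^{-b}\le H\le\varepsilon^{-5}$. If $N\prec H$ after a deterministic time $s$, then $\operatorname{osc}w\prec\varepsilon^{b/10}H$ after time $s+\varepsilon^{-6}$.*

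*Proof.* Enlarging $H$ by an arbitrarily small power of $1/\varepsilon$, we may assume $N\le H$ w.o.p. Fix a large even integer $r$ and a small $\eta>0$. Set
$$T=\varepsilon^{-b/5}H,\qquad Z=\varepsilon^{-\eta}\sqrt T,\qquad F=H\sqrt{H/T}=\varepsilon^{b/10}H.$$
Then $1\le Z\le H\le T$ and $(2r+1)T\le\varepsilon^{-6}$.

Consider a time window of length $(2r+1)T$, shifted so as to start at 0. It suffices to bound $\operatorname{osc}w$ on its last part $[2rT,(2r+1)T]$, since polynomially many such parts cover the times of interest.

**(I) The noise.** Let $\zeta(t)=\int_0^te^{(t-s)\mathcal G^*}dM(s)$, and fix a pair $z_0=(x,i)$. In $\zeta(z_0,t)$, a user at the pair $z$ at time $t-s$ has weight $\phi_s(z)=e^{s\mathcal G}(z,z_0)/\omega_i$. Invariance of $\omega$ gives
$$-\frac d{ds}\sum_z\omega_z\phi_s(z)^2=\sum_{z\ne z'}\omega_z\,\mathcal G(z,z')\big(\phi_s(z')-\phi_s(z)\big)^2.$$
As long as $N\le H$, motion therefore contributes $O(H)$ to the bracket. Arrivals and service occur at a bounded rate in each cell, and $\sum_z\phi_s(z)^2\lesssim1$, so they contribute $O(T)$. By (T1), w.o.p. $|\zeta|\le Z$ throughout the window. The rest of the proof is deterministic.

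**(II) An energy inequality.** Write $\langle\cdot\rangle$ for the average over cells, and $\|v\|_r^r=\langle\sum_i\pi_iv_i^r\rangle$. Suppose that
$$\partial_tv=\mathcal G^*v+\chi Qv+g+g',$$
where $\chi(x,t)>0$ is scalar and $\sum_i\pi_ig_i=0$. We claim that, with constants depending on $r$,
$$\frac1r\frac d{dt}\|v\|_r^r\le-c\big\langle\chi|v|^{r-2}(\operatorname{osc}v)^2\big\rangle+c'\big\langle\chi^{-1}|g|^2|v|^{r-2}\big\rangle+\Big\langle\sum_i\pi_iv_i^{r-1}g_i'\Big\rangle.\tag{11}$$

The contribution of $\mathcal G^*$ is nonpositive, by convexity and invariance of $\pi$. Next, with $\tilde v_i=\operatorname{sgn}(v_i)|v_i|^{r/2}$,
$$-r\sum_i\pi_iv_i^{r-1}(Qv)_i=\sum_{i\ne j}\pi_iQ_{ij}\big[v_j^r-v_i^r-rv_i^{r-1}(v_j-v_i)\big]\gtrsim\sum_{i\ne j}\pi_iQ_{ij}(\tilde v_j-\tilde v_i)^2.$$
By irreducibility, the last sum is $\gtrsim(\operatorname{osc}\tilde v)^2\gtrsim|v|^{r-2}(\operatorname{osc}v)^2$. Finally, since $g$ is centered,
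$$\Big|\sum_i\pi_iv_i^{r-1}g_i\Big|\lesssim|g|\,|v|^{r-2}\operatorname{osc}v.$$
Young's inequality yields (11).

**(III) Removing noise and idleness.** Take $\chi=1/(N\vee Z)\in[1/H,1/Z]$, evaluated along the realized trajectory. Let $w^0$ solve
$$\partial_tw^0=\mathcal G^*w^0+\chi Qw^0,\qquad w^0(0)=w(0).$$
The operator on the right is a Markov generator, so $0\le w^0\lesssim H$.

By (10), the difference $e=w-\zeta-w^0$ starts at 0 and satisfies the equation of step (II), with
$$g=\chi Q\zeta+\mathbf 1_{0<N<Z}\Big(\frac1N-\frac1Z\Big)Qw,\qquad g'=(\mathbf 1_{N=0}-\varepsilon)f.$$
Since $|w|\lesssim N$, we have $\chi^{-1}|g|^2\lesssim Z$. In an empty cell, $e_i=-\zeta_i-w_i^0\le Z$. As $f\ge0$, inequality (11) gives
$$\frac d{dt}\|e\|_r^r\lesssim Z\|e\|_r^{r-2}+Z^{r-1}+\varepsilon\|e\|_r^{r-1}.$$
Integrating over the window and using $Z\le T$, we obtain
$$\sup_t\|e\|_r\lesssim\sqrt{ZT}+\varepsilon T\lesssim\varepsilon^{-\eta}F.\tag{12}$$
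The last step uses $T^{3/4}\le F$, which follows from $H\ge\varepsilon^{-b}$.

**(IV) Successive improvement of $w^0$.** This step is in the spirit of Campanato's iteration in regularity theory. We construct times $t_j$ and scalar functions $\psi_j$ such that
$$\partial_t\psi_j=D\Delta\psi_j,\qquad\|\Delta\psi_j(t)\|_r\lesssim H/T\qquad(t\ge t_j).$$
Put $E_j=\|w^0(t_j)-\psi_j(t_j)\|_r$. We start from $t_0=0$ and $\psi_0=0$, so that $E_0\lesssim H$.

By (9), $v=w^0-\psi_j$ satisfies the equation of step (II), with $g_i=(\vartheta_i^*-D)\Delta\psi_j$ and $g'=0$. Note that $\operatorname{osc}w^0=\operatorname{osc}v\le2|v|$. Inequality (11) and Hölder's inequality give
$$\frac d{dt}\|v\|_r^r+\frac cH\|\operatorname{osc}w^0\|_r^r\lesssim\frac{F^2}T\|v\|_r^{r-2}.$$
From $t_j$ to the end of the window, we thus have
$$\|v\|_r\lesssim E_j+F,\qquad\int\|\operatorname{osc}w^0\|_r^r\,dt\lesssim H(E_j+F)^r.\tag{13}$$

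By (9) and $\pi Q=0$, the mean $\bar w=\sum_i\pi_iw_i^0$ solves
$$\partial_t\bar w=D\Delta\bar w+\Delta R,\qquad R=\sum_i\pi_i(\vartheta_i-D)w_i^0,\qquad|R|\lesssim\operatorname{osc}w^0.$$
Define $\psi_{j+1}(t)=P_{t-t_j}\bar w(t_j)$. By (5), it satisfies the required bound for $t\ge t_j+T$. Moreover,
$$\bar w(t)-\psi_{j+1}(t)=\int_{t_j}^t\Delta P_{t-s}R(s)\,ds.$$
We combine (5), (13), Young's convolution inequality and $|w^0-\bar w|\le\operatorname{osc}w^0$. This gives
$$\int_{t_j}^{t_j+2T}\|w^0-\psi_{j+1}\|_r^r\,dt\lesssim(\log T)^rH(E_j+F)^r.$$
For small $\varepsilon$, some $t_{j+1}\in[t_j+T,t_j+2T]$ therefore satisfies
$$E_{j+1}\le c'(H/T)^{1/r}(\log T)(E_j+F)\le\varepsilon^{b/(10r)}(E_j+F).$$

After $r$ steps, $t_r\le2rT$ and $E_r\lesssim F$. By (13), $\|\operatorname{osc}w^0\|_r\lesssim F$ on the last part of the window. Together with (12) and $|\zeta|\le Z$, this gives there
$$\max_x\operatorname{osc}w\lesssim L^{1/r}\varepsilon^{-\eta}F.$$
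Since $L\le\varepsilon^{-q}$, $r$ is arbitrarily large and $\eta$ is arbitrarily small, the lemma follows. ∎

### D. The Reflected Heat Equation

Let $X$ be a càdlàg path in $\mathbb R^{\mathcal V}$ with $X(0)=0$. A *supersolution with input $X$* is a path $u\ge0$ such that
$$u(t)=u(0)+\int_0^tD\Delta u\,ds+X(t)+I(t),$$
where each $I_x$ is continuous and nondecreasing, with $I_x(0)=0$. It is a *solution* if, in addition, $\int u_x\,dI_x=0$ for all $x$. In this subsection and the next, $\|\cdot\|$ is the maximum norm.

**Lemma D.1.** *Let $u$ be a solution with input $X$, and $u'$ a supersolution with input $X'$. Put $W(t)=\int_0^tP_{t-s}\,d(X-X')(s)$. Then, on $[0,\tau]$,*
$$u-u'\le\|(u(0)-u'(0))^+\|+2\sup_{t\le\tau}\|W(t)\|.$$

*Proof.* Let $v=u-u'-W-\|(u(0)-u'(0))^+\|-\sup_{t\le\tau}\|W(t)\|$. This path is continuous, with $v(0)\le0$ and $dv=D\Delta v\,dt+dI-dI'$. We have $v_x\le0$ whenever $u_x=0$, and $\sum_xv_x^+\Delta v_x\le0$. Hence $\sum_x(v_x^+)^2$ is nonincreasing, and so vanishes. ∎

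The *Gaussian input* is $X(t)=\sigma B(t)-\varepsilon t$, where $\sigma^2=2\beta\rho$ and the $B_x$ are independent standard Brownian motions. Solutions exist by Picard iteration with the one-dimensional Skorokhod map. They form a gradient diffusion with normal reflection in the orthant, as in [9]. Its invariant density is proportional to
$$\exp\Big[-\frac2{\sigma^2}\Big(-\frac D2\sum_xu_x\Delta u_x+\varepsilon\sum_xu_x\Big)\Big].$$
Since $\kappa=\rho\beta D$, the stationary solution is $u=\beta\rho Y$, where $Y(t)$ has law $\Gamma$.

The next proof compares $u$ with a raised free process, an idea used for harness processes in [17].

**Lemma D.2.** *Consider solutions with the same Gaussian input.*

*(i) Let $u^\circ(0)=0$ and $0\le u(0)\le H\le\varepsilon\tau$. For $t\ge\tau$,*
$$0\le u-u^\circ\le\frac{2H\,\Xi}{\varepsilon\tau},\qquad\Xi=\sup_{t'\le\tau}\Big\|\sigma\int_0^{t'}P_{t'-s}\,dB(s)\Big\|.$$
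*For polynomial $\tau\ge1$, we have $\Xi\prec\sqrt\tau$.*

*(ii) The stationary solution satisfies $u\prec h$ after time 0.*

*Proof.* (i) The path
$$\hat u(t)=\sigma\int_0^tP_{t-s}\,dB(s)+\Xi+\varepsilon(\tau-t)$$
is a supersolution on $[0,\tau]$, with $\hat u(0)\ge\varepsilon\tau$ and $\hat u(\tau)\le2\Xi$. Let $\delta=H/(\varepsilon\tau)$. Then $(1-\delta)u^\circ+\delta\hat u$ is a supersolution starting above $H$. Lemma D.1 gives the claim at time $\tau$, and then at all later times. The Gaussian variables defining $\Xi$ have variance at most $\sigma^2\tau$, which gives $\Xi\prec\sqrt\tau$.

(ii) Put $h'=\varepsilon^{-\eta}h$ and $\mu=\varepsilon/h'$, and let
$$O(t)=\sigma\int_0^te^{-\mu(t-s)}P_{t-s}\,dB(s).$$
The variance of each $O_x(t)$ is $\lesssim G(h')\le\varepsilon^{-\eta}G(h)\le\varepsilon^\eta h'^2$. Thus w.o.p. $|O|\le h'$ up to any polynomial time. On this event, $O+h'$ is a supersolution, with $dI=(\varepsilon-\mu O)\,dt$. Hence $u^\circ\prec h$.

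The change of variables $y\mapsto2y$ in (3) gives
$$\mathbb E\exp\Big(\frac\varepsilon2\sum_xY(x)\Big)\le2^L.\tag{14}$$
So $u(0)\lesssim\varepsilon^{-q-2}$ w.o.p. By (i) with $\tau=\varepsilon^{-2q-8}$, we get $u\prec h$ after time $\tau$. By stationarity, the same holds after time 0. ∎

We also justify the lower bound quoted in Section III. Integration by parts in (3) gives
$$\mathbf 1_{x=z}\le\mathbb E\big[Y(x)\big(\varepsilon-\kappa\Delta Y(z)\big)\big].$$
Multiply by the nonnegative kernel $(\varepsilon/h_*-\Delta)^{-1}(x,z)$ and sum over $x$ and $z$. On a vertex-transitive network, this yields $h_*^2\le h_*\mathbb EY(x)+\kappa\,\mathbb EY(x)^2$. Hence $\mathbb EY(x)^2\gtrsim h_*^2$.

### E. Proof of Theorem III.2

Let $V(x,t)$ be the sum of the residual requirements in cell $x$. Let $U(x,t)$ be the same sum with each term weighted by the handover intensity of its user. Let $\mathcal A_x(t)$ be the fresh work brought to $x$ by time $t$. In the filtration that reveals each requirement upon arrival,
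$$dV=d\mathcal A-dt+\mathbf 1_{V=0}\,dt+\Delta U\,dt+dM',\tag{15}$$
where $M'$ is the martingale of handovers.

The $\mathcal A_x$ are independent compound Poisson processes with mean $\rho t$ and variance $\sigma^2t$. They are copies of one fixed process run at speed $\rho$. By (T3), there are independent Brownian motions $B_x$, independent of the initial state, such that
$$\mathcal A-\rho t-\sigma B\prec1.\tag{16}$$
Let $u=\beta\rho Y$ be the stationary solution driven by $B$. We prove the trajectory estimate
$$w(x,i,t)-\rho Y(x,t)\prec\varepsilon^{b/10}h\qquad\text{after time }\varepsilon^{-17}.\tag{17}$$

Assume that $N\prec H$ after a time $s$, with $h\le H\le\varepsilon^{-5}$. Put $s'=s+\varepsilon^{-6}$. Given the history of the types up to time $t$, the residual requirements are independent phase-type variables with means $m_i$. Bernstein's inequality gives
$$V-\beta\sum_i\pi_iw_i\prec\sqrt H,\qquad U-\beta\sum_i\pi_i\vartheta_iw_i\prec\sqrt H.$$
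With Lemma C.1, we obtain, after time $s'$,
$$V-\beta w_i\prec\varepsilon^{b/10}H,\qquad U-DV\prec\varepsilon^{b/10}H.\tag{18}$$

By (15), $V$ is a solution in the sense of Appendix D, with $I$ equal to the idle time. From time $s'$ on, its input differs from the Gaussian input by the increments of
$$(\mathcal A-\rho t-\sigma B)+\int\Delta(U-DV)\,dt+M'.$$
We bound the convolution of each of these three terms with $P$.

- For the first, integration by parts, (6) and (16) give $\prec1$.
- For the second, (6) and (18) give $\prec\varepsilon^{b/10}H$.
- For the third, put $\phi_s=P_s(x_0,\cdot)$, and stop the martingale when $N$ exceeds $\varepsilon^{-\eta}H$ or a requirement exceeds $\varepsilon^{-\eta}$. Its bracket is at most a constant times
$$\varepsilon^{-3\eta}H\int_0^\infty\sum_{x,z}p(x,z)\big(\phi_s(x)-\phi_s(z)\big)^2ds\lesssim\varepsilon^{-3\eta}H.$$
By (T1), this term is $\prec\sqrt H$.

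Let $u'$ be the solution with Gaussian input started from $V(s')$ at time $s'$. Lemma D.1, applied in both directions, gives $V-u'\prec\varepsilon^{b/10}H$ after $s'$.

Both $u'(s')$ and $u(s')$ are w.o.p. below $\varepsilon^{-6}$. Lemma D.2(i) with $\tau=\varepsilon^{-16}$ then gives $u'-u\prec\varepsilon$ after $s'+\varepsilon^{-16}$. These comparisons are pathwise, so no adaptedness of $B$ is needed. Using (18) again,
$$w_i-\rho Y\prec\varepsilon^{b/10}H\qquad\text{after time }s+2\varepsilon^{-16}.\tag{19}$$
By Lemma D.2(ii), it follows that $N\prec\max(h,\varepsilon^{b/10}H)$ after that time.

By (8), we may start with $H=\varepsilon^{-5}$ and $s=0$. After at most $\lceil50/b\rceil$ repetitions, we reach $H=h$. One more application of (19) proves (17).

Finally, start the network in stationary regime. By (2), it has w.o.p. at most $\varepsilon^{-3}$ users per cell. Apply (17) at time $\varepsilon^{-17}$, conditionally on the initial state. Multiplying by $\omega_i$ and summing over the types of class $k$ gives $N_k-\rho_kY\prec\varepsilon^{b/10}h$, which proves the theorem. ∎

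### F. Proofs for the Ring

**(I) Reduction to $\Gamma$.** On the ring, $e^{t\Delta}(x,x)\lesssim t^{-1/2}+1/L$. Hence $G(h)\lesssim\sqrt{h/\varepsilon}+h/(\varepsilon L)$. Taking $b=1/3$, we get
$$h\lesssim\varepsilon^{-1/3}+\frac1{\varepsilon L}\asymp\bar h\,\mathcal M(L/\ell).$$
Here $\mathcal M(\Lambda)\sim1/\Lambda$ at 0 follows from $a_j\sim(3\pi j/2)^{2/3}$.

Let $L'=\lceil\varepsilon^{-30}\rceil$. If $L\le L'$, then (17) allows us to replace $n(x,i)$ by $\rho\omega_iY(x)$, with error $o(\bar h\,\mathcal M(L/\ell))$.

Suppose now that $L>L'$. In the stationary ring, select an arc of $L'$ cells centered at 0. By (2), w.o.p. none of its cells contains more than $\varepsilon^{-3}$ users before time $\varepsilon^{-17}$. Start a ring of $L'$ cells from the contents of this arc. It satisfies (8).

Couple the two networks as follows. The two end cells of the arc are initially *marked*. Unmarked cells have equal contents in the two networks and perform the same transitions. A cell becomes marked when it receives a user from a marked cell in either network. While the above bounds hold, each of the two marked fronts advances at rate $\lesssim\varepsilon^{-5}$. By time $\varepsilon^{-17}$, each has w.o.p. covered at most $\varepsilon^{-23}$ cells, so the networks still agree on $|x|\le L'/4$. On these cells, (17) applies with the field $Y$ of the ring of size $L'$, and $L'/\ell\to\infty$.

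In both cases, (2) and (14) bound the second moments of $N(0)$ and $Y(0)$ by a power of $1/\varepsilon$. The exceptional events therefore do not affect the means. It remains to study $\Gamma$, whose density is now proportional to
$$\exp\Big(-\frac\kappa4\sum_x(y_{x+1}-y_x)^2-\varepsilon\sum_xy_x\Big).$$

**(II) The case $\Lambda=0$.** In the coordinates given by $\min Y$ and the increments of $Y$, the density factorizes. The minimum is exponential with rate $\varepsilon L$. The increments are those of a Gaussian bridge, reweighted by
$$\exp\Big(-\varepsilon\sum_x(Y(x)-\min Y)\Big)\le1.$$
By Jensen's inequality, this weight has mean at least $e^{-c'\varepsilon L^{3/2}}$, which tends to 1. Hence
$$\mathbb E(\max Y-\min Y)\lesssim\sqrt L=o\big(1/(\varepsilon L)\big).$$
This proves (a), together with $\mathbb EY(0)\sim1/(\varepsilon L)$.

**(III) The case $0<\Lambda<\infty$.** We use the transfer operator method of [11], which is short in the Gaussian case. Put $\delta=1/\ell$, so that $\kappa\bar h^2=1/\delta$ and $\varepsilon\bar h=\delta$. The field $Y/\bar h$ has a density proportional to $\prod_x\mathsf T(y_x,y_{x+1})$, where
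$$\mathsf T(y,y')=(4\pi\delta)^{-1/2}\exp\Big(-\frac{(y-y')^2}{4\delta}-\frac\delta2(y+y')\Big),\qquad y,y'>0.$$

Let $n\delta\to s>0$. The kernel $\mathsf T^n(y,y')$ is a Gaussian density multiplied by an expectation over a Brownian bridge from $y$ to $y'$. The integrand is the exponential of minus the trapezoidal approximation of the area, on the event that the bridge is positive at the grid points. The minimum of the bridge is almost surely nonzero. By the Feynman–Kac formula, $\mathsf T^n\to\mathsf K_s$ pointwise.

The trapezoidal sum is Gaussian, with mean $n\delta(y+y')/2$ and bounded variance. Dropping the positivity constraint therefore gives
$$\mathsf T^n(y,y')\le c'e^{-c(y+y')},\tag{20}$$
with constants depending on $s$.

The marginals of $Y/\bar h$ are cyclic products of such kernels, divided by $\operatorname{Tr}\mathsf T^L$. Dominated convergence proves (b), as well as the convergence of the mean.

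Multiplying the potential $y$ by a factor $t$ multiplies $a_j$ by $t^{2/3}$. Differentiating at $t=1$ gives $\int y\varphi_j^2\,dy=2a_j/3$. The limit of $\mathbb EY(0)/\bar h$ is thus $\mathcal M(\Lambda)$.

**(IV) The case $\Lambda=\infty$.** The operator $\mathsf T$ is self-adjoint and nonnegative, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Let $n=\lfloor\ell\rfloor$. By (20), $\mathsf T^n\to e^{-\mathsf H}$ in Hilbert–Schmidt norm. Consequently $\tau_j^n\to e^{-a_j}$, the leading eigenvector tends to $\varphi_1$, and $\sum_j\tau_j^{2n}$ stays bounded. If $n'/\ell\to\infty$, then
$$\sum_{j\ge2}(\tau_j/\tau_1)^{n'}\le(\tau_2/\tau_1)^{n'-2n}\sum_j(\tau_j/\tau_1)^{2n}\longrightarrow0.$$
So $\tau_1^{-n'}\mathsf T^{n'}$ converges in trace norm to the projection on $\varphi_1$. Using this for the long arc in the cyclic product, and in $\operatorname{Tr}\mathsf T^L$, proves (c).

By (20), the kernel $y\,\mathsf T^n(y,y')$ also converges in Hilbert–Schmidt norm. Hence
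$$\frac{\mathbb EY(0)}{\bar h}=\frac{\operatorname{Tr}(y\,\mathsf T^n\,\mathsf T^{L-n})}{\operatorname{Tr}\mathsf T^L}\longrightarrow\frac{2a_1}3.$$

**(V) Conclusion.** Every sequence of ring sizes has a subsequence covered by one of the three cases. Therefore
$$\mathbb En(0,i)\sim\rho\omega_i\,\bar h\,\mathcal M(L/\ell)$$
uniformly in $L$. Summing over the types of class $k$ gives (4). For a mobile class, summing with weights $\vartheta_i$ gives $\lambda_k^{Out}\sim\theta_k\rho_k\bar h\,\mathcal M(L/\ell)$, and the formula for $\mathrm{HO}_k$ follows. ∎
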